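# On cutting planes and undecidability

Claude

*Autonomous unpublished manuscript*

*We prove that the Chvátal rank of an unbounded polyhedron with coefficients in $\mathbb Q(\sqrt2,\sqrt3)$ cannot be computed: in a suitable fixed dimension, no algorithm distinguishes rank 1 from rank 2. For unbounded closed convex semialgebraic sets defined over the rationals, we prove that it is undecidable whether the cutting plane method reaches the integer hull at all.*

## 1. Introduction

Let $K$ be a closed convex set in $\mathbb R^d$, and let $K_I$ be the closed convex hull of its lattice points.¹ Every integral vector $w$ that is bounded below on $K$ gives a *cut*

$$wx\ \ge\ \Big\lceil\, \inf_{z\in K} wz \Big\rceil , \tag{1}$$

which is valid for $K_I$. Write $K'$ for the set of points of $K$ satisfying all cuts, and put $K^{(0)}=K$ and $K^{(t+1)}=(K^{(t)})'$. The *rank* of $K$ is the least $t$ with $K^{(t)}=K_I$, and is infinite if there is no such $t$.

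Building on Chvátal [3], Schrijver [13] proved that if $P$ is a rational polyhedron, then $P'$ is a rational polyhedron and $P$ has finite rank. He asked whether the first statement has an analogue in real space, and he showed by means of the ray of slope $\sqrt2$ that the second can fail there. For bounded sets the picture is now complete. Dunkel and Schulz [6] proved that $P'$ is a rational polytope for every real polytope $P$, and Dadush, Dey and Vielma [5] proved the same for every compact convex set (see also Braun and Pokutta [2]). For unbounded sets $K'$ may have infinitely many facets; Zhu [15] relates its polyhedrality to the rationality of the recession cone.

One could still hope for an effective theory of unbounded sets with algebraic data. Infinitely many facets may have a finite description, as in a periodic continued fraction. Moreover, Khachiyan and Porkolab [11] showed that integer programming over convex semialgebraic sets is solvable, and in polynomial time when the dimension is fixed. So Jeroslow's [9] undecidability theorem, which uses nonconvex constraints, does not apply. For rational polyhedra, deciding whether $P'=P_I$ is possible, although NP-hard (Cornuéjols and Li [4]), and in fixed dimension $P'$ has polynomial size (Bockmayr and Eisenbrand [1]).

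We show that there is no such theory. By Theorem 1, it is undecidable whether $P'=P_I$ for polyhedra over the field

$$L=\mathbb Q(\sqrt2,\sqrt3),$$

even if the dimension is a fixed large number, the set of lattice points of $P$ is fixed, and $P''=P_I$ is guaranteed. By Theorem 2, finiteness of the rank is undecidable for closed convex semialgebraic sets.

The proof of Theorem 1 also shows that Kannan's [10] algorithm for parametric integer programs has no counterpart over $L$. This corollary sharpens, for the field $L$, the closest earlier undecidability result known to us, that of Hieronymi, Nguyen and Pak [8] (see (ii) of Section 4).

The idea behind Theorem 1 is as follows. We first express a Diophantine equation by inequalities $|f(y)g(y)|\le1$, where $f$ and $g$ are linear forms and $y$ is integral. Such inequalities describe, up to a constant factor, an infinite union of convex bodies. We then construct a polyhedron whose integer hull has one facet for each of these bodies. The first round of cuts misses a facet roughly when the corresponding body contains a lattice point with odd first component.

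¹ Lattice points are points of $\mathbb Z^d$, and $wx$ is the standard inner product. For rational polyhedra and compact sets, the convex hull of the lattice points is already closed. If $K$ contains no line, the cuts (1) by themselves imply membership in $K$. An element of $L$ is given by four rational numbers, and a semialgebraic set by a Boolean combination of polynomial inequalities with integer coefficients. We shall often use that $K_1\subset K_2$ implies $K_1'\subset K_2'$.

## 2. Three preliminaries

(i) By the theorem of Davis, Putnam, Robinson and Matiyasevich [12], there is an integer polynomial $p$ for which the set

$$W=\{n\in\mathbb N \mid p(n,z)=0 \text{ for some integral vector } z\}$$

is undecidable. We fix $p$ and $W$.

For each $n$ we can compute a system $S_n$ in unknowns $a_1,\dots,a_s$, consisting of linear equations with integer coefficients and of equations of the form

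$$a_ja_l=a_i(a_j+a_l), \tag{2}$$

with the following properties. If $n\in W$, then $S_n$ has a solution in positive integers. If $n\notin W$, then $S_n$ has no solution in integers. The numbers of unknowns and of equations do not depend on $n$.

To obtain $S_n$, write each component of $z$ as a difference of two unknowns, and introduce an unknown for each monomial. Then $p(n,z)=0$ becomes a linear equation. The monomials are built up by multiplications. A multiplication reduces to the operation $q(a)=a(a+1)$, because $2ab=q(a+b)-q(a)-q(b)$. Finally, $a_l=q(a_i)$ is expressed by (2) together with $a_j=a_i+1$.

For positive unknowns, (2) says that $1/a_i=1/a_j+1/a_l$.

(ii) Call a vector $y\in\mathbb Z^r$ *odd* if $y_1$ is odd. We need the following case of the classical transference principle.

*For each $r$ there is a constant $C$ with this property. If $\|\cdot\|$ is a norm on $\mathbb R^r$ and $\|y\|>C$ for all odd $y$, then there is an $m\in\mathbb Z^r$ with*

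$$|my+\tfrac12y_1|\le\tfrac12\|y\|\qquad\text{for all } y\in\mathbb R^r. \tag{3}$$

Indeed, by John's theorem there is a Euclidean norm $|\cdot|$ with $|y|\le\|y\|\le\sqrt r\,|y|$. By Hermite's theorem, $\mathbb Z^r$ has a basis $b_1,\dots,b_r$ for which $\prod|b_j|$ is at most $\kappa$ times the covolume of $\mathbb Z^r$ in this Euclidean structure, where $\kappa$ depends only on $r$ (see [14] for both theorems). For $y=\sum\lambda_jb_j$, Cramer's rule and Hadamard's inequality give $|\lambda_j|\,|b_j|\le\kappa|y|$. Hence $\sum|\lambda_j|\,\|b_j\|\le C\|y\|$, with $C=r^{3/2}\kappa$.

Choose $m\in\mathbb Z^r$ so that the form $my+\frac12y_1$ takes the value $\frac12$ on the odd basis vectors and $0$ on the others. The odd basis vectors have norm greater than $C$, so (3) follows.

(iii) We next describe the integer hull that will occur in Theorem 1. It is built from the periodic Klein polygon of the unit $\varepsilon=2+\sqrt3$. Define $c_\nu\in\mathbb Z^2$, for $\nu\in\mathbb Z$, by

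$$c_0=(1,0),\qquad c_1=(0,1),\qquad c_{\nu-1}+c_{\nu+1}=4c_\nu .$$

Solving the recurrence gives independent linear forms $x\mapsto x^+$ and $x\mapsto x^-$ on $\mathbb R^2$, with coefficients in $\mathbb Q(\sqrt3)$, such that

$$c_\nu x=\varepsilon^{\nu}x^++\varepsilon^{-\nu}x^- . \tag{4}$$

Let $D$ be the cone $\{x\mid x^+\ge0,\ x^-\ge0\}$.

The vectors $c_\nu,c_{\nu+1}$ form a basis of $\mathbb Z^2$, so there is a unique lattice point $p_\nu$ with $c_\nu p_\nu=c_{\nu+1}p_\nu=1$. Here $p_0=(1,1)$, and one finds

$$p_\nu^+=\varepsilon^{-\nu}p_0^+>0,\qquad p_\nu^-=\varepsilon^{\nu}p_0^->0,\qquad p_\nu^+p_\nu^-=\tfrac16 . \tag{5}$$

Suppose $x$ is interior to $D$, and choose $\nu$ minimizing $c_\nu x$. Then

$$x=\lambda p_{\nu-1}+\mu p_\nu,\qquad\text{with } \lambda,\mu\ge0 \text{ and } \lambda+\mu=c_\nu x. \tag{6}$$

The coefficients are nonnegative because $c_{\nu-1}x$, $c_\nu x$ and $c_{\nu+1}x$ equal $\lambda+3\mu$, $\lambda+\mu$ and $3\lambda+\mu$, respectively.

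Now let $k\ge1$. Write the points of $\mathbb R^{1+2k}$ as $x=(x_0,x_1,\dots,x_k)$, with $x_0\in\mathbb R$ and $x_1,\dots,x_k\in\mathbb R^2$, and let $E=\mathbb R_{\ge0}\times D^k$. *The closed convex hull of the nonzero lattice points of $E$ is*

$$H=\{x\in E\mid cx\ge1\ \text{ for all } c=(1,c_{\nu_1},\dots,c_{\nu_k}),\ \ \nu_1,\dots,\nu_k\in\mathbb Z\}. \tag{7}$$

One inclusion holds because each such $c$ is integral and is positive on $E\setminus\{0\}$. For the other, let $x\in H$ be interior to $E$. By (6), $x$ is a nonnegative combination of nonzero lattice points of $E$, with sum of coefficients $\min_c cx\ge1$. So $x$ is a convex combination of positive integral multiples of these points. Such points $x$ are dense in $H$, which proves (7).

## 3. Theorems

A *product system* is a list of $k$ pairs $(f_i,g_i)$ of linear forms on $\mathbb R^r$ with coefficients in $L$. An *$A$-solution* of the system is an odd vector $y$ such that $|f_i(y)g_i(y)|\le A$ for all $i$.

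**Lemma.** *There are numbers $r$ and $k$ for which the following holds. Given integers $A\ge1$ and $n\ge0$, one can compute finitely many product systems, each with $k$ pairs of forms on $\mathbb R^r$, such that:*

(a) *if $n\in W$, at least one of them has a $1$-solution;*

(b) *if $n\notin W$, none of them has an $A$-solution.*

It is essential that $r$ and $k$ do not depend on $A$.

**Proof.** Put $M=(2A+1)!$, $T=10A^2$ and $O=\mathbb Z[\sqrt2,\sqrt3]$. Let $\sigma$ range over the four automorphisms of $L$. We construct one system for each $b\in\{0,\dots,M-1\}^s$.

The vector $y$ consists of an integer $e=y_1$, integers $a_1',\dots,a_s'$, and the coordinates of elements $u_1',\dots,u_s',v_1',\dots,v_s',w'$ of $O$ in the basis $1,\sqrt2,\sqrt3,\sqrt6$. Put

$$a_i=eb_i+Ma_i',\qquad u_i=e+Mu_i',\qquad v_i=e+Mv_i',\qquad w=e+Mw'.$$

These numbers and their conjugates are linear forms in $y$ with coefficients in $L$. Write each linear equation of $S_n$ as $\ell(1,a)=0$, where $\ell$ is a linear form with integer coefficients. The products of the system are the following, with the two factors separated by a dot:

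$$
\begin{array}{lll}
\text{(8a)}& e\cdot e, &\\
\text{(8b)}& 2A\,\ell(e,a)\cdot e &\text{for each linear equation of } S_n,\\
\text{(8c)}& \sigma(u_i)\cdot\sigma(v_i) &\text{for all } i \text{ and all } \sigma,\\
\text{(8d)}& \sigma(w)\cdot Te,\quad \sigma(w)\cdot Ta_i &\text{for all } i \text{ and all } \sigma\ne\mathrm{id},\\
\text{(8e)}& w\cdot(u_i-a_i) &\text{for all } i,\\
\text{(8f)}& w\cdot(v_i-v_j-v_l) &\text{for each equation (2) of } S_n .
\end{array}
$$

To prove (a), let $a$ be a solution of $S_n$ in positive integers. Take $e=1$ and $b\equiv a \pmod M$. This takes care of (8a) and (8b).

Let $U$ be the group of positive units of $O$ that are congruent to $1$ modulo $M$. It has finite index in the unit group of $O$. So it contains positive powers of $1+\sqrt2$ and of $2+\sqrt3$. These two numbers are multiplicatively independent, and therefore $U$ is dense in the positive reals.

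Next consider the unit $(1+\sqrt2)(2+\sqrt3)(\sqrt2+\sqrt3)$. Its three other conjugates have absolute value less than $1$. Let $w\in U$ be a power of it so high that the products (8d) have absolute value at most $1$.

With $w$ fixed, choose $u_i\in U$ close to $a_i$, and put $v_i=1/u_i$. Then the products (8c) equal $1$. The products (8e) and (8f) tend to $0$ as the $u_i$ tend to the $a_i$. So we obtain a $1$-solution.

To prove (b), suppose that one of the systems has an $A$-solution. We show that $S_n$ is solvable in integers. Since $e$ is odd, (8a) gives $1\le e^2\le A$. Then (8b) gives $\ell(e,a)=0$ for each linear equation.

By (8c), all conjugates of $u_iv_i-e^2$ have absolute value at most $2A<M$. This number belongs to $MO$, and a nonzero algebraic integer has norm at least $1$ in absolute value. Hence

$$u_iv_i=e^2 . \tag{9}$$

Let $h=\max\{|e|,|a_1|,\dots,|a_s|\}\ge1$. As $0<|e|<M$, we have $w\ne0$. By (8d), the three other conjugates of $w$ have absolute value at most $A/(Th)$. Therefore $|w|\ge(Th/A)^3$, and so

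$$\delta:=\frac{A}{|w|}\le\frac1{1000\,h^3}.$$

By (8e) we have $|u_i-a_i|\le\delta$, and in particular $|u_i|\le2h$.

Now consider an equation (2) of $S_n$. By (8f), $|v_i-v_j-v_l|\le\delta$. Multiplying by $|u_iu_ju_l|/e^2$ and using (9), we get

$$|u_ju_l-u_i(u_j+u_l)|\le8h^3\delta .$$

Replacing the $u$'s by the $a$'s changes the left-hand side by at most $9h\delta$. So the integer $a_ja_l-a_i(a_j+a_l)$ has absolute value at most $17h^3\delta<1$, and hence is zero.

Thus $a/e$ solves $S_n$. Since $e$ divides $M$, the vector $a/e=b+(M/e)a'$ is integral. Therefore $n\in W$. ∎

**Theorem 1.** *There is a number $d$ such that no algorithm decides whether $P'=P_I$, for polyhedra $P\subset\mathbb R^d$ given by linear inequalities with coefficients in $\mathbb Q(\sqrt2,\sqrt3)$. This remains true for a family of unbounded pointed polyhedra that all contain the same lattice points and all have rank $1$ or $2$.*

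**Proof.** We first normalize the systems of the Lemma. Add to each of them the $r$ pairs $(y_j,0)$, which does not change the solutions, and let $k$ now denote the total number of pairs. Let $C$ be the constant of (ii) of Section 2. Apply the Lemma with a fixed integer $A\ge(8kC)^2$, and divide every $g_i$ by $(8k)^2$. Then:

- if $n\in W$, some system has an $(8k)^{-2}$-solution;
- if $n\notin W$, no system has a $C^2$-solution.

With each system we associate the polyhedron $P$ consisting of all $(x,y)\in\mathbb R^{1+2k}\times\mathbb R^r$ such that

$$
\begin{gathered}
x_0\ge\tfrac12y_1,\qquad x_i^+\ge|f_i(y)|,\qquad x_i^-\ge|g_i(y)|\qquad(i=1,\dots,k),\\
(x_0-\tfrac12y_1)+\sum_{i=1}^k(x_i^++x_i^-)\ge\tfrac12,\qquad |y_j|\le\tfrac12\qquad(j=1,\dots,r).
\end{gathered}
\tag{10}
$$

Its recession cone is $E\times\{0\}$, so $P$ is pointed. We shall prove that $n\notin W$ if and only if all the polyhedra belonging to $n$ satisfy $P'=P_I$. These polyhedra are finite in number and computable from $n$, so the undecidability follows.

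The section $Q=P\cap\{y=0\}$ does not depend on the system. It consists of the points $(x,0)$ with $x\in E$ and $x_0+\sum_i c_0x_i\ge\frac12$. All lattice points of $P$ lie in $Q$. They are therefore the points $(x,0)$ for which $x$ is a nonzero lattice point of $E$, and (7) gives $P_I=H\times\{0\}$. In particular, $P\neq P_I$.

Rounding the inequalities $|y_j|\le\frac12$ gives $P'\subset Q$. Each vector $c$ in (7) has a positive minimum on $Q$, so that $Q'=P_I$. Hence $P''=P_I$, and $P$ has rank $1$ or $2$.

With each $c=(1,c_{\nu_1},\dots,c_{\nu_k})$ we associate the function

$$\|y\|_c=\sum_{i=1}^k\big(\varepsilon^{\nu_i}|f_i(y)|+\varepsilon^{-\nu_i}|g_i(y)|\big).$$

This is a norm on $\mathbb R^r$, because the coordinates $y_j$ occur among the $f_i$.

*Suppose first that $n\notin W$.* Let $P$ be any of the polyhedra, and let $c$ be any of the vectors in (7). An odd vector with $\|y\|_c\le C$ would be a $C^2$-solution, so there is none. By (3), there is an $m\in\mathbb Z^r$ with $|my+\frac12y_1|\le\frac12\|y\|_c$ for all real $y$.

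On $P$ we have $\|y\|_c\le\sum_i c_{\nu_i}x_i$, by (4) and (10). Therefore every point of $P$ satisfies

$$
cx+my=(x_0-\tfrac12y_1)+\sum_ic_{\nu_i}x_i+(my+\tfrac12y_1)\ \ge\ (x_0-\tfrac12y_1)+\tfrac12\sum_i\big(\varepsilon^{\nu_i}x_i^++\varepsilon^{-\nu_i}x_i^-\big).
$$

The right-hand side is a combination, with fixed positive coefficients, of $2k+1$ nonnegative numbers whose sum is at least $\frac12$. So $cx+my$ has a positive infimum on $P$, and hence $cx+my\ge1$ on $P'$. As $y=0$ on $P'$, we get $cx\ge1$ on $P'$. This holds for every $c$, so $P'=P_I$.

*Suppose next that $n\in W$.* Let $P$ belong to a system with an $(8k)^{-2}$-solution $y$. For each $i$ choose $\nu_i$ such that

$$\varepsilon^{\nu_i}|f_i(y)|\le\frac1{4k}\qquad\text{and}\qquad\varepsilon^{-\nu_i}|g_i(y)|\le\frac1{4k}.$$

This is clearly possible if $f_i(y)g_i(y)=0$. Otherwise we can bring the ratio of the two left-hand sides into the interval $[\varepsilon^{-1},\varepsilon]$, and then each of them is at most $\sqrt\varepsilon/(8k)<1/(4k)$. The corresponding vector $c$ satisfies $\|y\|_c\le\frac12$. We claim that

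$$\inf\{cx+mz\mid (x,z)\in P\}\le0\qquad\text{for every } m\in\mathbb Z^r. \tag{11}$$

Since $y$ is odd, $my+\frac12y_1$ is half an odd integer. Replacing $y$ by $-y$ if necessary, we may assume that it is at most $-\frac12$. Let $z=\lambda y$, where $\lambda>0$ is chosen so that $\max_j|z_j|=\frac12$. Define $x$ by

$$x_0=\tfrac12z_1,\qquad x_i^+=|f_i(z)|,\qquad x_i^-=|g_i(z)|.$$

Then $\sum_ix_i^+\ge\max_j|z_j|=\frac12$, so $(x,z)\in P$. Moreover,

$$cx+mz=\lambda\big(\|y\|_c+my+\tfrac12y_1\big)\le0 .$$

This proves (11).

It remains to show that the other cuts together do not imply $cx\ge1$. Put $N=2k+1$. Let $q_1,\dots,q_N$ be the following lattice points of $E$: the point $(1,0,\dots,0)$ and, for each $i$, the two points that have $p_{\nu_i-1}$ or $p_{\nu_i}$ in block $i$ and zeros elsewhere. They are linearly independent, and $cq_j=1$ for all $j$. Let

$$\bar x=\frac{q_1+\dots+q_N}{N+1}.$$

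Then $(\bar x,0)\in Q$. Since $c\bar x<1$, this point is not in $P_I$. We check that it satisfies every cut of $P$.

Let $(\tilde c,m)$ be an integral vector with finite infimum $\mu$ on $P$, and let $h=\min_j\tilde cq_j$. The points $(\lambda q_j,0)$ with $\lambda\ge\frac12$ belong to $P$. Hence $h$ is a nonnegative integer and $\mu\le h/2$. Also,

$$\tilde c\bar x\ge \frac{hN}{N+1}\ge\frac{3h}4 .$$

There are three cases.

- If $h\ne1$, then $3h/4\ge\lceil h/2\rceil\ge\lceil\mu\rceil$.
- If $h=1$ and $\tilde c\ne c$, then some $\tilde cq_j$ is at least $2$, by the linear independence of the $q_j$. So $\tilde c\bar x\ge1\ge\lceil\mu\rceil$.
- If $\tilde c=c$, then $\lceil\mu\rceil\le0$ by (11).

In each case the cut is satisfied. So $(\bar x,0)\in P'$, and $P'\ne P_I$. ∎

When nonlinear convex constraints are allowed, the gap between the two cases can be made infinite.

**Theorem 2.** *There are numbers $d$ and $t$ such that no algorithm decides whether a given closed convex semialgebraic set $K\subset\mathbb R^d$ has finite rank. This remains true if $K$ is known to contain no line and to have rank either at most $t$ or infinite.*

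**Proof.** Let $p(n,x)$ be the polynomial of (i) of Section 2. In this proof, $k$ is the number of variables $x_1,\dots,x_k$ of $p$, and $|x|$ is the usual Euclidean norm. Put

$$f(x)=\frac{p(n,x)^2}{M\,(1+|x|^2)^{\deg p}} .$$

For $M=1$, this function and its second derivatives are bounded on $\mathbb R^k$. So for a large enough integer $M$ we have $f\le1$, and the function $|x|^2+f(x)$ is convex. Such an $M$ can be found from $n$ by Tarski's decision procedure.

Write $u=z-|x|^2$, and define

$$K=\big\{(x,z,y,s)\in\mathbb R^{k+3}\ \big|\ u\ge f(x),\ \ s\ge y^2,\ \ |y|\le s^{1/4}+\sqrt{us}\,\big\}. \tag{12}$$

This set is closed and contains no line. It is convex, because $u$ is concave and because $s^{1/4}+\sqrt{us}$ is concave and nondecreasing in $u,s\ge0$. A description of $K$ by polynomial inequalities can be computed from $n$.

For $a\in\mathbb Z^k$ we shall use the integral affine function

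$$\ell_a=z-2ax+|a|^2=u+|x-a|^2 .$$

*Suppose that $n\notin W$.* For each $a\in\mathbb Z^k$, the function $f(x)+|x-a|^2$ has a positive minimum. Hence $\ell_a\ge1$ on $K'$.

Let $Q$ be the rational polyhedron defined by the inequalities $\ell_a\ge1$ with $a\in\{0,1\}^k$. Its lattice points satisfy

$$z\ge1+\sum_i\max\{0,2x_i-1\}\ge1+\sum_ix_i .$$

Rational polyhedra have finite rank [13, Theorem 2]. So $z\ge1+\sum_ix_i$ holds on $Q^{(t-1)}$, for some $t\ge1$ that depends only on $k$.

For $b\in\mathbb Z^k$, the affine map $(x,z)\mapsto(x+b,\ z+2bx+|b|^2)$ permutes the lattice points and permutes the functions $\ell_a$. So $K'$ is contained in the image of $Q$ under each of these maps. It follows that $K^{(t)}$ satisfies

$$z\ge1+\sum_i\varphi(x_i),\qquad\text{where }\ \varphi(\xi)=\max_{j\in\mathbb Z}\big((2j+1)\xi-j(j+1)\big). \tag{13}$$

Furthermore, for each integer $j$ we have on $K$

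$$s-(2j+1)y+j(j+1)\ge(y-j)(y-j-1)\ge-\tfrac14 .$$

Hence $s\ge\varphi(y)$ on $K'$.

The function $\varphi$ interpolates the squares of the integers linearly. Therefore (13) and $s\ge\varphi(y)$ define the convex hull of the lattice points with $u\ge1$ and $s\ge y^2$. All these lattice points belong to $K$. Thus $K^{(t)}=K_I$.

*Suppose that $n\in W$*, say $p(n,a)=0$ with $a\in\mathbb Z^k$. Let $N$ be a positive integer, and let $\lambda(y)$ be the affine function that agrees with $y^4$ at $N$ and at $N+1$.

A lattice point of $K$ with $\ell_a=0$ has $u=0$, and hence $s\ge y^4\ge\lambda(y)$. Every other lattice point of $K$ has $\ell_a\ge1$ and $s\ge y^2$. Since $y^2-\lambda(y)$ is bounded below, there is a number $R$ such that

$$s-\lambda(y)+R\,\ell_a\ge0\qquad\text{on }K_I. \tag{14}$$

We now apply the familiar argument for a long lattice-free triangle (cf. [14, Section 23.3]). Let $q$ and $q'$ be the lattice points $(a,|a|^2,y,y^4)$ of $K$ with $y=N$ and $y=N+1$. For $h=0,\frac12,1,\dots$, let $b_h$ be obtained from $\frac12(q+q')$ by decreasing its $s$-coordinate by $h$. By (14), $b_h\notin K_I$ for $h>0$. On the other hand, $b_{N^2}\in K$, since

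$$\lambda(N+\tfrac12)-(N+\tfrac12)^4=\tfrac32(N+\tfrac12)^2+\tfrac1{16}\ge N^2 .$$

If a closed convex set contains $q$, $q'$ and $b_h$, with $h\ge\frac12$, then $b_{h-1/2}$ satisfies all its cuts. To see this, let $w$ be an integral vector. If the $s$-component of $w$ is positive, then

$$wb_{h-1/2}\ge wb_h+\tfrac12\ge\lceil wb_h\rceil,$$

because $2b_h$ is integral. Otherwise $wb_{h-1/2}\ge\min\{wq,wq'\}$, and this minimum is an integer.

By induction, $K^{(j)}$ contains $b_{N^2-j/2}$ for all $j\le2N^2$. So the rank of $K$ is at least $2N^2$. As $N$ was arbitrary, the rank is infinite. ∎

## 4. Some remarks

(i) Theorem 1 needs both irrationality and unboundedness. We use here the theorem of Khachiyan and Porkolab [11] that one can decide whether a convex semialgebraic set contains a lattice point.

It implies that membership of a rational point $x$ in $K'$ is decidable, for every closed convex semialgebraic $K$. Indeed, a point $x\in K$ violates a cut if and only if the convex semialgebraic set

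$$\Big\{(w,\beta)\ \Big|\ wx<\beta,\ \ \inf_{z\in K}wz>\beta-1\Big\}$$

contains a lattice point.

If $K$ is also compact, then finitely many cuts define $K'$, by [5]. We can find them by listing cuts until they define a polytope whose vertices all lie in $K'$. Repeating this computes the rank of $K$. For rational polyhedra the rank is computable by the methods of [13] and [14, Chapter 23].

(ii) The proof of Theorem 1 has two further consequences.

(a) *There is a fixed polyhedron $Q$ over $L$ such that it is undecidable whether a given polyhedron $P$ over $L$ satisfies $P'=Q'$.* The section $Q$ in that proof has this property. So the closures of polyhedra over $L$ have no computable finite representation, periodic or otherwise, for which equality can be tested.

(b) *In suitable fixed dimensions, it is undecidable whether every lattice point of $Q$ is the coordinate projection of a lattice point of $R$, for polyhedra $Q$ and $R$ over $L$.*

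To prove (b), take the systems of the Lemma with $A=100$, and substitute $2j+1$ for $y_1$, where $j$ is a new variable. With further variables $x_1,\dots,x_k\in\mathbb R^2$, define $Q$ by

$$|f_i(y)|\le5x_i^+,\qquad |g_i(y)|\le5x_i^-\qquad(i=1,\dots,k).$$

With yet further variables $z_1,\dots,z_k\in\mathbb R^2$, define $R$ by

$$z_i\in D,\qquad x_i-2z_i\in D\qquad(i=1,\dots,k),\qquad\qquad\sum_i c_0z_i\ge1 .$$

Suppose $y$ is a $1$-solution. By (5), and since $25/6>\varepsilon$, we can extend $y$ to a lattice point of $Q$ in which each $x_i$ is one of the points $p_\nu$. In $R$ we then have $c_\nu z_i\le\frac12$, which for a lattice point of $D$ forces $z_i=0$. So this lattice point of $Q$ does not lift.

Suppose there is no $100$-solution. Then each lattice point of $Q$ has $x_i^+x_i^->4$ for some $i$. By (4), $c_\nu x_i>4$ for all $\nu$. So one of the coefficients in (6) exceeds $2$. We obtain a lift by taking for $z_i$ the corresponding lattice point, and $0$ for the other new variables. This proves (b).

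For rational polyhedra in fixed dimension, the question in (b) is decidable in polynomial time (Kannan [10]). Over a real quadratic field it is still decidable (Hieronymi [7]). Hieronymi, Nguyen and Pak [8] proved that Presburger arithmetic with multiplication by a non-quadratic algebraic irrational $\alpha$ is undecidable with four alternating blocks of quantifiers. For $\alpha=\sqrt2+\sqrt3$, statement (b) lowers this to two blocks. That is best possible, since sentences with one block are decidable by [11].

(iii) Theorem 2 uses nonlinear constraints, and we have not determined whether finiteness of the rank is decidable for polyhedra with algebraic coefficients. Nor do we know whether Theorem 1 holds over a real quadratic field. The Lemma depends on the positive units of $O$ being dense in the positive reals, whereas the positive units of a real quadratic field form a discrete subgroup.
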